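\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Unif}{Unif}

\title{Exact Coverage Laws under Dependent Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For continuous i.i.d.\ scores, the coverage realized by a split conformal set has a beta law that does not depend on the data distribution. Dependence among the calibration points deforms this law. We ask whether some other procedure can avoid the deformation, and show that even arbitrarily weak dependence leaves very few possibilities. Over Markov chains arbitrarily close to independence, for every randomized procedure and every sample size, a distribution-free coverage law must be a mixture of the uniform law and point masses at $0$ and $1$. One observation already provides these laws. Even exact marginal coverage $\gamma>1/2$ for an independent test point forces infinite expected volume. For data with a dependency graph $G$, and procedures that are deterministic or have randomization of finite VC dimension, a distribution-free coverage law has on $(0,1)$ a polynomial density of degree less than the independence number $\alpha(G)$. Hence $\Beta(k,l)$ is attainable exactly when $k,l$ are integers with $k+l\le\alpha(G)+1$. On perfect graphs, the attainable laws are precisely those of split conformal prediction on a thinned sample. The main tool is an identity that writes every exact coverage law as a signed mixture of coverage laws on independent subsamples.
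\end{abstract}

\section{Introduction}

Split conformal prediction turns a fixed score function $s$ and calibration points $Z_1,\dots,Z_n$ into the set
\[
  C=\{y: s(y)\le S_{(k)}\},
\]
where $S_{(k)}$ is the $k$-th smallest of the scores $s(Z_i)$. If future observations have law $P$, this set covers a proportion $D=P(C)$ of them. We call $D$ the \emph{realized coverage}. For i.i.d.\ data with continuous scores,
\[
  D\sim\beta_{n,k}:=\Beta(k,n+1-k),
\]
whatever $P$ may be \citep{wilks1941,vovk2012}. The marginal coverage, the probability of a bad calibration, and the sample size needed for a given accuracy can therefore all be computed before any data are collected.

\citet{ramos2026} take this law as a reference for dependent data. They show how clustering and serial dependence move the coverage law of split conformal prediction away from $\beta_{n,k}$, and they bound the displacement in Wasserstein distance. Their analysis concerns the ordinary empirical quantile, and they list adaptive and weighted procedures as a direction for further work. This raises a basic question. Is the displacement a defect of the empirical quantile? A different procedure might estimate the dependence and compensate for it, and so have a known coverage law with a somewhat smaller effective sample size. One would expect the cost to be small when the dependence is weak.

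We show that this expectation is wrong. Call a coverage law \emph{exact} on a model if some procedure has that law under every distribution in the model. Take $n=1000$. Independent data admit the exact laws $\beta_{1000,k}$. Now enlarge the model to include stationary $9$-dependent sequences, however close to independence. Then no deterministic procedure has an exact law $\beta_{b,k}$ with $1\le k\le b$ and $b>100$, and $b=100$ is reached by keeping every tenth point. If the model instead includes Markov chains, again however close to independence, the limit is $b=1$ for all procedures. In that model, a procedure whose marginal coverage is exactly $0.9$ must include almost every point of the sample space with probability at least $0.8$.

The paper makes three contributions. First, we determine all exact coverage laws under weak Markov dependence, with no restriction on the procedure, and prove that exact marginal coverage above $1/2$ is incompatible with finite expected volume (Theorem~\ref{thm:markov}). Second, for every dependency graph, we prove that an exact law is a signed mixture of coverage laws on independent subsamples (Theorem~\ref{thm:signed}). Third, for a class that contains all deterministic procedures, we use this identity to find the attainable beta laws on every graph and all attainable laws on perfect graphs (Theorem~\ref{thm:graph}). Two constructions show that neither perfection nor the restriction on randomization can be dropped from the last result. One of them is a tolerance region whose exact coverage law is a spline with variance of order $n^{-2}$.

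\subsection{Related work}

\paragraph{Distribution-free coverage laws.}
The beta law goes back to \citet{wilks1941}. It also holds for statistically equivalent blocks \citep{tukey1947,kemperman1956} and for fully supported scenario programs \citep{campi2008}. In the converse direction, \citet{robbins1944} showed that order statistics are the only continuous symmetric upper tolerance limits with a distribution-free coverage law. \citet{fraser1956} gave an analytic condition for a general region to be distribution-free. All of these results concern independent observations. Our question is what remains of them under dependence.

\paragraph{Conformal prediction under dependence.}
\citet{oliveira2024} and \citet{barber2025} bound the coverage loss of split conformal prediction for mixing sequences. \citet{zhai2026} prove limit theorems for realized coverage in time series, and \citet{noonan2026} describes its first-order fluctuations under clustering. Subsampling has been used for clustered data by \citet{dunn2023} and for Markov chains by \citet{zheng2024}. These works, like \citet{ramos2026}, analyze particular procedures. We give converse results over whole classes of procedures.

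\paragraph{Impossibility results.}
Distribution-free coverage conditional on the test covariate forces infinite expected length \citep{vovk2012,lei2014}; see \citet{tibshirani2026} for an account through hypothesis testing. Theorem~\ref{thm:markov} reaches the same conclusion from a marginal requirement.

\paragraph{Tools.}
The measure used to prove Theorem~\ref{thm:signed} is a version, with general marginals and signs allowed, of the measure that \citet{shearer1985} introduced for the Lov\'asz local lemma; see also \citet{scott2005}. Extending a constant expectation beyond a neighborhood by analyticity is the classical completeness argument \citep{lehmann1950}. The use of Ramsey's theorem to reduce algorithms to comparison-based ones is due to \citet{moran1985}. Related reductions appear in \citet{yu1991} and \citet{gravin2022}.

\section{Background}

\subsection{Procedures and Coverage Laws}

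Observations take values in $\R^q$. They may be scores, or covariate and response pairs. Let $\cP$ be the set of probability laws on $\R^q$ that have a Lebesgue density.

A \emph{procedure} assigns a set $C(z,\xi)\subseteq\R^q$ to a sample $z=(z_1,\dots,z_n)$ and a seed $\xi$, in such a way that $\one\{y\in C(z,\xi)\}$ is jointly Borel measurable. The seed is uniform on $[0,1]$, independent of the data, and drawn once. We assume no symmetry or continuity, and the procedure may fit models to the sample.

Suppose that $Z=(Z_1,\dots,Z_n)$ has joint law $\mu$, with all marginals equal to some $P\in\cP$. The realized coverage and its law are
\[
  D=P\bigl(C(Z,\xi)\bigr),\qquad \nu_\mu=\mathcal L(D).
\]
Thus the test point is independent of the calibration sample, as in the decoupled setting of \citet{ramos2026}, and $\E D$ is the marginal coverage.

\begin{definition}[Exact Coverage Law]
A procedure is \emph{exact} on a class of joint laws, with law $\nu$, if $\nu_\mu=\nu$ for every $\mu$ in the class.
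\end{definition}

Set $\beta_{b,0}=\delta_0$ and $\beta_{b,b+1}=\delta_1$, and let
\[
  \cB_b=\Bigl\{\sum_{k=0}^{b+1}p_k\,\beta_{b,k}:\ p_k\ge0,\ \sum_kp_k=1\Bigr\}.
\]
The $b+1$ spacings of $b$ independent uniform points on $[0,1]$ have the $\operatorname{Dirichlet}(1,\dots,1)$ law, so the sum of any $k$ of them has law $\beta_{b,k}$. Split conformal prediction on $b$ independent points, with the first coordinate as score and an independently drawn rank, therefore attains every law in $\cB_b$.

Some of our results limit the way in which the seed is used.

\begin{definition}[Tame Procedure]
A procedure is \emph{tame} if there is $v<\infty$ such that, for each fixed $z$, the family $\{C(z,\xi):\xi\in[0,1]\}$ has VC dimension at most $v$.
\end{definition}

This does not restrict the dependence on $z$. Every deterministic procedure is tame, with $v=0$. So is every procedure that uses a bounded number of random bits, or that applies a randomized threshold to a score computed from the data.

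\subsection{Dependence Models}

Fix $\rho\in(0,1)$, which may be arbitrarily small.

The class $\cM_\rho$ consists of the laws of $n$ consecutive terms of a stationary reversible Markov chain whose marginal $P$ lies in $\cP$ and whose transition density with respect to $P$ takes values in $[1-\rho,1+\rho]$. These chains are uniformly geometrically ergodic.

Let $G$ be a graph on $V=\{1,\dots,n\}$. A joint law is \emph{$G$-dependent} if $(Z_i)_{i\in A}$ and $(Z_i)_{i\in B}$ are independent whenever $A$ and $B$ are disjoint and no edge joins them. Let $\cD(G)$ be the class of $G$-dependent laws with a joint density and equal marginals. Its nearly independent part is
\[
  \cD_\rho(G)=\bigl\{\mu\in\cD(G):\ (1-\rho)P^{\otimes n}\le\mu\le(1+\rho)P^{\otimes n}\bigr\},
\]
where $P$ is the marginal of $\mu$. The graph $G_{n,m}$ joins $i\ne j$ when $|i-j|\le m$. We write $\cS_{m,\rho}$ for the laws in $\cD_\rho(G_{n,m})$ that extend to a stationary $m$-dependent sequence.

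Let $\cI(G)$ be the family of independent vertex sets, including the empty set. We write $\alpha(G)$ for the largest size of an independent set, $\omega(G)$ for the largest size of a clique, and $\theta(G)$ for the least number of cliques that partition $V$. Observations indexed by an independent set are i.i.d. \emph{Thinning} the sample to a largest such set shows that every law in $\cB_{\alpha(G)}$ is the exact law of a tame procedure on $\cD(G)$.

\subsection{Classical Results}\label{sec:tools}

Besides the Lebesgue differentiation theorem, we use four facts.
\begin{enumerate}
\item For all $d,c,N$ there is $L$ such that every $c$-coloring of the $d$-element subsets of $\{1,\dots,L\}$ is constant on the $d$-element subsets of some $N$-element set \citep{ramsey1930}.
\item If all subsequences of an infinite random binary sequence have the same law, that law is a mixture of i.i.d.\ Bernoulli laws \citep{ryll1957}.
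\item A graph is perfect if and only if every induced subgraph $H$ has at most $\alpha(H)\omega(H)$ vertices. In that case $\theta(H)=\alpha(H)$ for every induced subgraph \citep{lovasz1972}.
\item If $f$ is smooth and $(\Delta_0,\dots,\Delta_b)\sim\operatorname{Dirichlet}(1,\dots,1)$, the divided differences of $f$ satisfy the Hermite--Genocchi formula $f[t_0,\dots,t_b]=\E f^{(b)}(\sum_jt_j\Delta_j)/b!$; see \citet{curry1966}.
\end{enumerate}

\section{A Rigidity Framework for Coverage Laws}

The proofs share one mechanism. Along suitable curves of joint laws with a fixed marginal, $\E h(D)$ is a polynomial in the parameter of the curve. If it is constant near independence, it is constant along the whole curve, including points where the dependence is extreme or the measure is no longer positive.

\subsection{Markov Dependence}

We begin with the result that needs no assumption on the procedure.

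\begin{theorem}[Exactness under Markov Dependence]\label{thm:markov}
Fix $n\ge1$ and $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that a procedure satisfies $\E D=\gamma$ under every $\mu\in\cM_\rho$. Then, for every $P\in\cP$ and $Z\sim P^{\otimes n}$,
\[
  \PP\bigl(y\in C(Z,\xi)\bigr)\ge2\gamma-1\qquad\text{for Lebesgue-almost every }y\in\R^q.
\]
In particular, the expected volume of the set is infinite if $\gamma>1/2$.
\item[(b)] A law $\nu$ is the exact coverage law of some procedure on $\cM_\rho$ if and only if $\nu\in\cB_1$, that is, $\nu$ is a mixture of $\delta_0$, $\delta_1$ and $\Unif(0,1)$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:markov} for the proof. For $\gamma\ge1/2$, the constant in (a) cannot be improved. On the real line, output $\R$ with probability $2\gamma-1$ and $(-\infty,Z_1]$ otherwise.

For chains in $\cM_\rho$, the probability that the set covers $Z_{n+\ell}$ converges to $\E D$ as $\ell\to\infty$. Part (a) therefore also applies to any set that is computed once and has marginal coverage exactly $\gamma$ at all sufficiently large horizons.

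\subsection{A Signed Thinning Identity}

For $P,Q\in\cP$ and $I\subseteq V$, let $\Pi_I^{P,Q}$ be the product law whose coordinates have law $P$ on $I$ and law $Q$ elsewhere. Let $\nu_I^{P,Q}$ be the law of $P(C(Z,\xi))$ when $Z\sim\Pi_I^{P,Q}$. This is the coverage law of a thinned procedure, which keeps the real observations in $I$ and replaces the others by synthetic draws from $Q$.

\begin{theorem}[Signed Thinning]\label{thm:signed}
Let a procedure be exact with law $\nu$ on $\cD_\rho(G)$, or on $\cS_{m,\rho}$ with $G=G_{n,m}$. Then, for all $P,Q\in\cP$,
\[
  \nu=\sum_{I\in\cI(G)}w_G(I)\,\nu_I^{P,Q},
  \qquad
  w_G(I)=\sum_{A\in\cI(G):\,A\supseteq I}(-1)^{|A\setminus I|}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:signed}. Although the procedure may use all $n$ observations, no term on the right uses more than $\alpha(G)$ of them. The weights depend only on the graph.

\subsection{Reduction to Ranks and Classification}

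To identify the terms of this sum we pass to procedures based on ranks. Distinct real numbers $z_1,\dots,z_n$ divide the line into $n+1$ open gaps. A \emph{rank procedure} draws bits $(e_0,\dots,e_n)$ from a law $\kappa_\pi$ that depends only on the order pattern $\pi$ of $z$. It outputs the union of the gaps $j$ with $e_j=1$.

\begin{proposition}[Reduction to Ranks]\label{prop:rank}
For every tame procedure $C$ there are a rank procedure $C^*$ and Borel maps $T_r:(0,1)\to\R^q$, $r\ge1$, with the following properties. Each $T_r$ sends $\Unif(0,1)$ to a law in $\cP$, and it is increasing if $q=1$. If $(U_1,\dots,U_n)$ has uniform marginals and a joint density, then the coverage law of $C$ on $(T_r(U_i))_{i\le n}$ converges weakly to the coverage law of $C^*$ on $(U_i)_{i\le n}$.
\end{proposition}

This is proved in Appendix~\ref{app:rank}. The same $C^*$ serves for every joint law of $U$, so exactness passes from $C$ to $C^*$. Applying Theorem~\ref{thm:signed} to $C^*$ leads to the following classification.

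\begin{theorem}[Exact Laws on a Dependency Graph]\label{thm:graph}
Fix a graph $G$ and $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] Let a tame procedure be exact with law $\nu$ on $\cD_\rho(G)$, or on $\cS_{m,\rho}$ with $G=G_{n,m}$. Then the restriction of $\nu$ to $(0,1)$ has a polynomial density of degree at most $\alpha(G)-1$.
\item[(b)] If $\theta(G)=\alpha(G)$, and in particular if $G$ is perfect, the exact laws of tame procedures on $\cD_\rho(G)$ are precisely the laws in $\cB_{\alpha(G)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:graph}. The degree bound limits how rare bad calibration can be on the two sides together.

\begin{corollary}[Attainable Beta Laws]\label{cor:beta}
In the setting of Theorem~\ref{thm:graph}(a), suppose that
\[
  \PP(D\le x)=O(x^k),\qquad \PP(D\ge1-x)=O(x^l)\qquad(x\downarrow0)
\]
for integers $k,l\ge1$. Then $k+l\le\alpha(G)+1$, and equality forces $\nu=\Beta(k,l)$. Moreover, for real $k,l>0$, some tame procedure has exact law $\Beta(k,l)$ if and only if $k$ and $l$ are integers with $k+l\le\alpha(G)+1$.
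\end{corollary}

Indeed, the tail bounds exclude atoms at $0$ and $1$, and they make the density a nonzero polynomial multiple of $x^{k-1}(1-x)^{l-1}$. A beta density is a polynomial only when its parameters are integers. Thinning to $k+l-1$ points gives the converse.

\section{Applications}

\subsection{Clustered Calibration}

Suppose that the sample consists of $b$ independent clusters. The graph is a disjoint union of $b$ cliques, so $\alpha=\theta=b$. \citet{ramos2026} show that split conformal prediction has a beta law based on $b$ points when the members of each cluster coincide. By Theorem~\ref{thm:graph}, a tame procedure with an exact law is confined to $\cB_b$ even when the members of each cluster are known to be almost independent.

If the dependence within clusters is unrestricted, the same laws govern the worst case for tame procedures that are not exact.

\begin{proposition}[Minimax Coverage Laws]\label{prop:minimax}
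Let $\theta(G)=\alpha(G)=b$. For every tame procedure there are $\nu^\circ\in\cB_b$ and $\mu_r\in\cD(G)$ such that $W_1(\nu_{\mu_r},\nu^\circ)\to0$, where $W_1$ is the Wasserstein distance on $[0,1]$. Consequently, for every bounded lower semicontinuous loss $L$ on $[0,1]$,
\[
  \inf_{C\text{ tame}}\ \sup_{\mu\in\cD(G)}\E L(D)=\min_{0\le k\le b+1}\int L\,d\beta_{b,k}.
\]
\end{proposition}

The proof is included in Appendix~\ref{app:graph}. Thus a closed Wasserstein ball that contains all the coverage laws of a tame procedure must contain a law attained by thinning.

\subsection{Stationary Processes}

The graph $G_{n,m}$ has $\alpha=\theta=\lceil n/(m+1)\rceil$. For stationary $m$-dependent data, Corollary~\ref{cor:beta} shows that every attainable beta law is already attained using every $(m+1)$-th observation. If only equal marginals are assumed, Theorem~\ref{thm:graph}(b) gives the same conclusion for all exact laws of tame procedures. In either case $D$ is the calibration-conditional coverage at every horizon $\ell>m$.

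\subsubsection{Example: AR(1) process}

The conclusion of Theorem~\ref{thm:markov}(b) does not require a rich family of transition kernels. For tame procedures, one unknown parameter is enough. Let
\[
  X_i=aX_{i-1}+\sqrt{1-a^2}\,\varepsilon_i
\]
be the stationary Gaussian AR(1) process with standard normal innovations, as in \citet{ramos2026}. Let the scores be $Z_i=F^{-1}(\Phi(X_i))$, where $\Phi$ is the standard normal distribution function and $F$ is any distribution function with a density.

\begin{proposition}[Gaussian AR(1) Scores]\label{prop:ar}
If a tame procedure has the same coverage law $\nu$ for all such $F$ and all $a\in[0,\rho)$, then $\nu\in\cB_1$.
\end{proposition}

The proof is in Appendix~\ref{app:ar}.

\subsection{Exact Laws beyond Thinning}

We close with two constructions that explain the hypotheses of Theorem~\ref{thm:graph}.

\subsubsection{Example: imperfect graphs}

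Write $H^+$ for the graph $H$ with one isolated vertex added. This corresponds to one extra independent observation.

\begin{proposition}[Characterization of Perfect Graphs]\label{prop:perfect}
A graph $G$ is perfect if and only if, for every induced subgraph $H$, every exact law of a tame procedure on $\cD(H^+)$ belongs to $\cB_{\alpha(H^+)}$.
\end{proposition}

The proof is in Appendix~\ref{app:perfect}. When $H$ is the five-cycle, it gives an exact law whose density on $(0,1)$ is proportional to
\[
  2(1-x)^2-x(1-x)+2x^2.
\]
The degree is $\alpha(H^+)-1=2$, but the negative coefficient places this law outside $\cB_3$.

\subsubsection{Example: unrestricted randomization}

Let $Z_1,\dots,Z_b$ be i.i.d.\ with $b\ge2$. Applying $\Phi$ to the first coordinate, we may assume that they lie in $[0,1)$ and have an atomless law. Start with the partition $\mathcal J_0=\{[0,1)\}$. Obtain $\mathcal J_t$ from $\mathcal J_{t-1}$ by halving the leftmost of its longest intervals. Let $\tau$ be the first time at which all observations lie in different intervals.

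Fix $c\in(0,1)$. From each occupied interval of $\mathcal J_\tau$, take the part to the left of its observation. Take each unoccupied interval in full with probability $c$, independently. Let $C$ be the union of the chosen pieces.

\begin{proposition}[An Exact Spline Law]\label{prop:spline}
For every atomless $P$, this procedure satisfies
\[
  D\stackrel d=\Delta_1+c\,(1-\Delta_0-\Delta_1),
  \qquad(\Delta_0,\dots,\Delta_b)\sim\operatorname{Dirichlet}(1,\dots,1).
\]
In particular,
\[
  \E D=\frac{1+c(b-1)}{b+1},\qquad\operatorname{Var}(D)\le\frac1{(b+1)(b+2)}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:spline}. Both tails of this law are $O(x^b)$, which Corollary~\ref{cor:beta} forbids for tame procedures. After thinning, the example applies to every graph with $\alpha(G)\ge2$. The set is mostly a random selection of small cells, so it has little value for prediction. It does show how abrupt Theorem~\ref{thm:markov} is. Under independence, an exact law can have variance of order $n^{-2}$. Under arbitrarily weak Markov dependence, the only exact law without atoms is uniform.

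\section{Conclusion}

An exact coverage law is a rigid requirement. Under a dependency graph, tame procedures can attain no beta law beyond those given by thinning. Under Markov dependence, no procedure can attain any law beyond those given by one observation. Neither conclusion depends on the strength of the dependence. For long dependent calibration samples, one must therefore work with inequalities, or with neighborhoods of a reference law such as those of \citet{ramos2026}.

These results concern equalities and test points decoupled from the calibration sample. They do not conflict with conservative or asymptotic guarantees. Three questions remain open. We have not described the full set of exact laws for imperfect graphs or for the stationary class $\cS_{m,\rho}$. We have not classified the exact laws of procedures that are not tame, outside the Markov model. It would also be useful to know the smallest Wasserstein radius that a procedure can guarantee around a concentrated reference law at a given mixing rate.

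\appendix
\section{Proofs}

For a continuous function $h:[0,1]\to\mathbb C$ and $P\in\cP$, define
\[
  \psi_P(z)=\E\,h\bigl(P(C(z,\xi))\bigr),
\]
where the expectation is over the seed. If $\mu$ has marginal $P$, then $\E h(D)=\int\psi_P\,d\mu$.

We use the following approximation twice. Let $P_\eta=(1-\eta)P+\eta Q$. As $\eta\downarrow0$, we have $\psi_{P_\eta}\to\psi_P$ uniformly and $\Pi_I^{P_\eta,Q}\to\Pi_I^{P,Q}$ in total variation. Also $Q\le P_\eta/\eta$. Hence a linear identity among the integrals $\int\psi_P\,d\Pi_I^{P,Q}$ holds for all $P,Q\in\cP$ once it holds whenever $Q$ has a bounded density with respect to $P$.

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

\begin{lemma}\label{lem:mixture}
Suppose that $\E h(D)=c$ under every $\mu\in\cM_\rho$. For all $Q,M\in\cP$ and $p\in(0,1)$, with $R=pQ+(1-p)M$,
\begin{equation}\label{eq:mixture}
  p\int\psi_R\,dQ^{\otimes n}+(1-p)\int\psi_R\,dM^{\otimes n}=c.
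\end{equation}
Moreover, for all $P,Q\in\cP$,
\begin{equation}\label{eq:linear}
  \sum_{i=1}^n\int\psi_P\,d\Pi_{\{i\}}^{P,Q}-(n-1)\int\psi_P\,dQ^{\otimes n}=c.
\end{equation}
\end{lemma}

\begin{proof}
Take a Borel set $A$ with $R(A)=p$. Write $A(z)$ for whichever of $A,A^c$ contains $z$, and consider the transition kernel
\[
  K_t(z,\cdot)=(1-t)R+t\,R(\,\cdot\mid A(z)),\qquad0\le t\le1.
\]
Its density with respect to $R$ is symmetric, so it is reversible with stationary law $R$. The density lies in $[1-\rho,1+\rho]$ when $t\le\rho\min(p,1-p)$. The integral of $\psi_R$ under the stationary chain is a polynomial in $t$ that equals $c$ on an interval. It therefore equals $c$ at $t=1$, which gives
\begin{equation}\label{eq:sticky}
  p^{1-n}\int_{A^n}\psi_R\,dR^{\otimes n}+(1-p)^{1-n}\int_{(A^c)^n}\psi_R\,dR^{\otimes n}=c.
\end{equation}

Let $g=p\,dQ/dR$, so that $0\le g\le1$ and $1-g=(1-p)\,dM/dR$. Since $R$ is atomless, there is a set $A_r$ with $R(A_r\cap J)=\int_Jg\,dR$ for every dyadic cube $J$ of side $2^{-r}$. In particular $R(A_r)=p$. The functions $\prod_i\one_{A_r}(z_i)$ and $\prod_ig(z_i)$ take values in $[0,1]$ and have the same $R^{\otimes n}$-integral over every product of such cubes. The conditional expectation of $\psi_R$ given these products converges to $\psi_R$ in $L^1(R^{\otimes n})$. Therefore
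\[
  \int_{A_r^n}\psi_R\,dR^{\otimes n}\longrightarrow p^n\int\psi_R\,dQ^{\otimes n}.
\]
The same argument applies to the complements, with $1-p$ and $M$. Taking limits in \eqref{eq:sticky} proves \eqref{eq:mixture}.

For \eqref{eq:linear}, we may assume that $dQ/dP$ is bounded. Consider the polynomial
\[
  f(t)=\int\psi_P\,d\bigl(P+t(Q-P)\bigr)^{\otimes n},\qquad f(0)=c.
\]
For small $p>0$, the measure $M=(P-pQ)/(1-p)$ belongs to $\cP$. It equals $P+t(Q-P)$ at $t=-p/(1-p)$. For this $t$, equation \eqref{eq:mixture} with $R=P$ reads $f(t)=(1-t)f(0)+tf(1)$. This holds on an interval, so $f$ is affine. Hence $c=f(1)-f'(1)$, and expanding $f'(1)$ gives \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}(a)]
Let $u(M,Q)=\E\,M(C(Z,\xi))$ with $Z\sim Q^{\otimes n}$. Independent samples belong to $\cM_\rho$, so $u(Q,Q)=\gamma$. Apply \eqref{eq:mixture} with $h(x)=x$ and $p=1/2$ to the pair $P,M$. This gives
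\[
  u(P,P)+u(M,M)+u(M,P)+u(P,M)=4\gamma.
\]
Thus $u(M,P)=2\gamma-u(P,M)\ge2\gamma-1$. For $Z\sim P^{\otimes n}$, this says that
\[
  \int\PP\bigl(y\in C(Z,\xi)\bigr)\,M(dy)\ge2\gamma-1\qquad\text{for every }M\in\cP.
\]
The almost-everywhere bound follows, and Fubini's theorem gives the claim about volume.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}(b)]
Every law in $\cB_1$ is attained using $Z_1$ alone. For the converse, let $\nu$ be exact and put $\hat\nu(N)=\int e^{2\pi\mathrm iNx}\,\nu(dx)$. We show that $\hat\nu(N)$ is the same for all integers $N\ge1$.

Fix $Q\in\cP$ and $\varepsilon\in(0,1)$. Let $X_1,\dots,X_N$ be independent and uniform on $[0,1]^q$. Let $M_j$ be the uniform law on the cube $X_j+\varepsilon[0,1]^q$. Apply \eqref{eq:linear} with $P=N^{-1}\sum_jM_j$ and $h(x)=e^{2\pi\mathrm iNx}$, and average over the $X_j$. By symmetry, the coordinate drawn from $P$ may be drawn from $M_1$. We obtain
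\begin{equation}\label{eq:fourier}
  \hat\nu(N)=\sum_{i=1}^n\E\prod_{j=1}^Ne^{2\pi\mathrm iM_j(C_i)}-(n-1)\,\E\prod_{j=1}^Ne^{2\pi\mathrm iM_j(C_0)}.
\end{equation}
Here $C_0$ is the output on a sample from $Q^{\otimes n}$. For $i\ge1$, $C_i$ is the output when coordinate $i$ is drawn from $M_1$ and the others from $Q$.

For a fixed Borel set $A$, let
\[
  d_\varepsilon(A)=\E\bigl|e^{2\pi\mathrm iM_1(A)}-1\bigr|\le2.
\]
By the Lebesgue differentiation theorem, $M_1(A)$ converges almost surely to $0$ or $1$ as $\varepsilon\downarrow0$. Hence $d_\varepsilon(A)\to0$.

The set $C_0$ is independent of the $X_j$, and its law does not depend on $\varepsilon$. So $\E d_\varepsilon(C_0)\to0$, and the last expectation in \eqref{eq:fourier} tends to $1$.

Now let $i\ge1$ and $j\ge2$. Then $C_i$ is independent of $X_j$. The coordinate drawn from $M_1$ has an unconditional density that is at most $1$ and is supported in $[0,2]^q$. Writing $C_i(x)$ for the output when this coordinate equals $x$, dominated convergence gives
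\[
  \E\bigl|e^{2\pi\mathrm iM_j(C_i)}-1\bigr|\le\int_{[0,2]^q}\E\,d_\varepsilon\bigl(C_i(x)\bigr)\,dx\longrightarrow0.
\]
Thus, for fixed $N$, equation \eqref{eq:fourier} becomes
\[
  \hat\nu(N)=\sum_{i=1}^n\E\,e^{2\pi\mathrm iM_1(C_i)}-(n-1)+o(1)\qquad(\varepsilon\downarrow0).
\]
The sum on the right does not depend on $N$. Subtracting the same equation for $N=1$ shows that $\hat\nu(N)=\hat\nu(1)$.

The averages $L^{-1}\sum_{N=1}^Le^{2\pi\mathrm iNx}$ converge boundedly to $\one\{x\in\{0,1\}\}$ on $[0,1]$. The common value of the $\hat\nu(N)$ is therefore $\nu(\{0,1\})$. It follows that the restriction of $\nu$ to $(0,1)$ has vanishing Fourier coefficients at all $N\ge1$, and by conjugation at all $N\le-1$. This restriction is thus a multiple of Lebesgue measure.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signed}}\label{app:signed}

\begin{proof}
It suffices to prove the identity after integration against a continuous $h$. We may assume that $g=dQ/dP-1$ is bounded. Put $Q_t=P+t(Q-P)$. For $B\subseteq V$, define the signed measure
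\[
  \Lambda_t^B=\sum_{A\in\cI(G):\,A\subseteq B}(P-Q_t)^{\otimes A}\otimes Q_t^{\otimes(B\setminus A)}.
\]

The measure $P-Q_t$ has total mass zero. Integrating out a coordinate therefore removes the terms in which it belongs to $A$. It follows that the marginal of $\Lambda_t^V$ on $B$ is $\Lambda_t^B$. In particular, the total mass is $1$, and each single coordinate has marginal $Q_t+(P-Q_t)=P$. If $B$ and $B'$ are disjoint and no edge joins them, an independent subset of $B\cup B'$ is an arbitrary union of independent subsets of $B$ and $B'$. Hence
\[
  \Lambda_t^{B\cup B'}=\Lambda_t^B\otimes\Lambda_t^{B'}.
\]
Finally, the density of $\Lambda_t^V$ with respect to $P^{\otimes n}$ is
\[
  \sum_{A\in\cI(G)}\ \prod_{i\in A}\bigl(-tg(z_i)\bigr)\prod_{i\notin A}\bigl(1+tg(z_i)\bigr).
\]
It tends uniformly to $1$ as $t\to0$. Thus $\Lambda_t^V\in\cD_\rho(G)$ for all small $t\ge0$.

When $G=G_{n,m}$, we check that $\Lambda_t^V$ also belongs to $\cS_{m,\rho}$ for small $t$. The same formula defines $\Lambda_t^B$ for every finite $B\subset\mathbb Z$. These measures are consistent and translation invariant, and they factor over sets at distance greater than $m$. By Kolmogorov's extension theorem, it is enough to prove positivity on every interval. Put
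\[
  x_j=\frac{-tg(z_j)}{1+tg(z_j)},
\]
and take $t$ so small that $|x_j|\le2^{-m-1}$ everywhere. The density $Y_j$ of $\Lambda_t^{\{1,\dots,j\}}$ with respect to $Q_t^{\otimes j}$ satisfies
\[
  Y_j=Y_{j-1}+x_jY_{j-m-1},\qquad Y_j=1\ \text{ for }j\le0.
\]
We claim that $Y_j\ge Y_{j-1}/2>0$. If this holds at all earlier indices, then $Y_{j-m-1}\le2^mY_{j-1}$, and the recursion gives it at $j$. This proves positivity.

In either case, exactness gives $\int\psi_P\,d\Lambda_t^V=\int h\,d\nu$ for all small $t\ge0$. The left side is a polynomial in $t$, so the equality also holds at $t=1$. Expanding each power of $P-Q$ yields
\[
  \Lambda_1^V=\sum_{A\in\cI(G)}\sum_{I\subseteq A}(-1)^{|A\setminus I|}\,\Pi_I^{P,Q}=\sum_{I\in\cI(G)}w_G(I)\,\Pi_I^{P,Q},
\]
which proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

\begin{proof}
For $d\ge1$ and $e\in\{0,1\}^d$, define
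\[
  f_{d,e}(z_1,\dots,z_n,y_1,\dots,y_d)=\PP\bigl(\one\{y_l\in C(z,\xi)\}=e_l\text{ for all }l\le d\bigr).
\]
We refer to the $y_l$ as test points.

\emph{Step 1: the maps $T_r$.} Fix $r$. Draw a large finite number of independent uniform points in $[0,1]^q$. Almost surely, every tuple of distinct points among them is a Lebesgue point of every $f_{d,e}$ with $d\le r$. Fix such a collection and order it by first coordinate. Color each $(n+d)$-element subset by the list of values $\lfloor rf_{d,e}\rfloor$, over all $e$ and all orderings of the subset. Applying Ramsey's theorem successively for $d=1,\dots,r$ gives points $x_1,\dots,x_{n+r}$, in increasing order, on which all these colorings are constant.

For each order pattern $\sigma$ of $n+d$ distinct indices, choose one tuple of the $x_i$ with that pattern. Let $c^r_{d,e}(\sigma)$ be the value of $f_{d,e}$ there. The value at any other tuple with the same pattern differs from it by at most $1/r$. By a diagonal argument we may pass to a subsequence of $r$ along which all these numbers converge. Call the limits $c_{d,e}(\sigma)$.

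Divide $(0,1)$ into $n+r$ equal intervals. Let $T_r$ send the uniform law on the $i$-th interval to the uniform law on $x_i+\varepsilon_r[0,1]^q$, by an increasing affine map if $q=1$. Choose $\varepsilon_r$ so small that these cubes are disjoint and that, on each product of distinct cubes, each $f_{d,e}$ with $d\le r$ has mean absolute deviation at most $1/r$ from its value at the corresponding tuple. The set where two coordinates fall in the same interval has Lebesgue measure tending to zero. Therefore, with $\sigma(u)$ denoting the order pattern of $u$,
\begin{equation}\label{eq:ranklimit}
  f_{d,e}\bigl(T_r(u_1),\dots,T_r(u_{n+d})\bigr)\longrightarrow c_{d,e}(\sigma(u))\quad\text{in }L^1\bigl((0,1)^{n+d}\bigr).
\end{equation}
The functions are bounded, so convergence also holds in $L^1$ of every law with a density.

\emph{Step 2: the rank procedure.} For each $\sigma$, the numbers $c_{d,e}(\sigma)$ form a probability law for $d$ bits, one for each test point. These laws are consistent under deletion and relabeling of test points, because the $f_{d,e}$ are.

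Fix a pattern $\pi$ of the calibration points and one of its gaps. Place $d$ test points in that gap, in increasing order. As $d$ varies, consistency defines an infinite binary sequence all of whose subsequences have the same law. By the theorem of Ryll-Nardzewski, the bits are conditionally i.i.d.\ with some random success probability $\Theta$.

Let $v$ be the VC bound. No $v+1$ test points are shattered, so $\min_ef_{v+1,e}=0$ everywhere. Hence $\min_ec_{v+1,e}(\sigma)=0$. Some word of length $v+1$ thus has probability zero, which forces $\Theta\in\{0,1\}$ almost surely. Under the limiting laws, test points in the same gap therefore receive the same bit.

Define $\kappa_\pi$ as the limiting law of the bits when each gap contains one test point, and let $C^*$ be the associated rank procedure. Given any $\sigma$ that extends $\pi$, add one more test point to each gap. Consistency and the previous paragraph then give
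\begin{equation}\label{eq:gaps}
  c_{d,(1,\dots,1)}(\sigma)=\kappa_\pi\bigl(e_j=1\text{ for every gap $j$ containing a test point of }\sigma\bigr).
\end{equation}

\emph{Step 3: convergence.} Let $D_r$ and $D^*$ be the two realized coverages in the statement. Let $U_{n+1},\dots,U_{n+d}$ be independent uniform variables, independent of $(U_1,\dots,U_n)$. By \eqref{eq:ranklimit} and \eqref{eq:gaps},
\[
  \E D_r^d=\E f_{d,(1,\dots,1)}\bigl(T_r(U_1),\dots,T_r(U_{n+d})\bigr)\longrightarrow\E\,c_{d,(1,\dots,1)}(\sigma(U))=\E(D^*)^d.
\]
On $[0,1]$, convergence of all moments implies weak convergence.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:graph} and Proposition~\ref{prop:minimax}}\label{app:graph}

Let $C^*$ and $T_r$ be given by Proposition~\ref{prop:rank}. Each of the classes $\cD(G)$, $\cD_\rho(G)$ and $\cS_{m,\rho}$ is preserved when one Borel map is applied to all coordinates, provided that the new marginal has a density.

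Suppose that $C$ is exact with law $\nu$ on one of these classes. Let $Z$ be a real-valued sample from the corresponding class with $q=1$, and let $F$ be its marginal distribution function. Put $U_i=F(Z_i)$. Then $C$ has coverage law $\nu$ on $(T_r(U_i))_i$ for every $r$, so $C^*$ has coverage law $\nu$ on $U$. A rank procedure has the same coverage law on $Z$ as on $U$. Hence $C^*$ is exact with law $\nu$ on the class with $q=1$.

\begin{proof}[Proof of Theorem~\ref{thm:graph}(a)]
Apply Theorem~\ref{thm:signed} to $C^*$, with $P=\Unif(0,1)$ and $Q=\Unif(1,2)$. Under $\Pi_I^{P,Q}$, the observations outside $I$ lie to the right of $1$. The coverage $P(C^*)$ is therefore a sum of some of the $|I|+1$ spacings formed in $(0,1)$ by the observations in $I$. Which spacings are chosen depends only on the order pattern and the seed, and these are independent of the spacings. Thus $\nu_I^{P,Q}\in\cB_{|I|}$.

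On $(0,1)$, a law in $\cB_{|I|}$ has a polynomial density of degree at most $|I|-1$, and this density is zero if $I$ is empty. Since $|I|\le\alpha(G)$ in every term of the signed sum, the claim follows.
\end{proof}

The remaining statements use nearly tied clusters. Partition $V$ into $b=\theta(G)$ cliques, and let $j(i)$ be the index of the clique containing $i$. Take independent uniform variables $W_1,\dots,W_b,\eta_1,\dots,\eta_n$, and put
\[
  U_i^N=\frac{\lceil NW_{j(i)}\rceil-1+\eta_i}{N}.
\]
The law $\lambda_N$ of $U^N$ is a product, over the cliques $B$, of laws $\lambda_{N,B}$ with bounded densities and uniform marginals. Disjoint sets joined by no edge never meet the same clique. Hence $\lambda_N\in\cD(G)$.

\begin{lemma}\label{lem:cluster}
As $N\to\infty$, the coverage law of $C^*$ under $\lambda_N$ converges weakly to some $\nu^\circ\in\cB_b$.
\end{lemma}

\begin{proof}
Almost surely, for large $N$, the order pattern of $U^N$ is the lexicographic order of the pairs $(W_{j(i)},\eta_i)$. This order is independent of the spacings of $W_1,\dots,W_b$. The gaps within a clique have length at most $1/N$, and the $P$-masses of the other $b+1$ gaps, for $P=\Unif(0,1)$, converge to those spacings. The limiting coverage is thus a sum of spacings chosen independently of their lengths.
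\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}(b)]
For fixed $N$ and small $t\ge0$, the law
\[
  \bigotimes_B\Bigl((1-t)\Unif(0,1)^{\otimes B}+t\,\lambda_{N,B}\Bigr)
\]
belongs to $\cD_\rho(G)$. Its marginals are uniform for every $t$. The expectation of $h(D^*)$ under it is therefore a polynomial in $t$, and this polynomial equals $\int h\,d\nu$ near zero. Taking $t=1$ shows that $C^*$ has coverage law $\nu$ under every $\lambda_N$. Lemma~\ref{lem:cluster} gives $\nu\in\cB_{\theta(G)}=\cB_{\alpha(G)}$. Conversely, thinning attains every law in this set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
By Proposition~\ref{prop:rank}, the coverage law of $C^*$ under $\lambda_N$ lies in the weak closure of the coverage laws of $C$ on $\cD(G)$. By Lemma~\ref{lem:cluster}, so does $\nu^\circ$. Weak convergence on $[0,1]$ is equivalent to convergence in $W_1$, which proves the first claim. The portmanteau theorem then gives
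\[
  \sup_{\mu\in\cD(G)}\E L(D)\ge\int L\,d\nu^\circ\ge\min_k\int L\,d\beta_{b,k}.
\]
Thinning with a minimizing rank attains the right side.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ar}}\label{app:ar}

\begin{proof}
For $q=1$, each $T_r$ is increasing, so it agrees almost everywhere with the quantile function of a law in $\cP$. Proposition~\ref{prop:rank} shows that $C^*$ has coverage law $\nu$ on $U_i=\Phi(X_i)$ for every $a\in[0,\rho)$.

The quantity $\E h(D^*)$ is the integral of a fixed bounded function under a centered Gaussian law. Such an integral is real analytic in the precision matrix, which is real analytic in $a\in(-1,1)$. Hence $C^*$ has coverage law $\nu$ for all $a\in(-1,1)$.

Now let $a\uparrow1$, keeping $X_1,\varepsilon_2,\dots,\varepsilon_n$ fixed. Then $U_i\to U_1$ and
\[
  \frac{X_i-X_1}{\sqrt{1-a^2}}\longrightarrow\varepsilon_2+\dots+\varepsilon_i
\]
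almost surely. The order pattern converges to that of these partial sums, which is independent of $U_1$. Only the two outer gaps retain mass. Thus $\nu$ is the law of $e_0U_1+e_n(1-U_1)$, with $(e_0,e_n)$ independent of $U_1$. This law belongs to $\cB_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:perfect}}\label{app:perfect}

\begin{proof}
If $G$ is perfect, then $\theta(H^+)=\theta(H)+1=\alpha(H^+)$ for every induced subgraph $H$, and Theorem~\ref{thm:graph}(b) applies.

If $G$ is not perfect, it has an induced subgraph $H$ with $N>\alpha(H)\omega(H)$ vertices. Let $\bar E$ be the set of nonadjacent pairs of distinct vertices in $H$. For $x\in\{0,1\}^{N}$, put
\[
  R(x)=\omega(H)-\sum_ix_i+\sum_{\{i,j\}\in\bar E}x_ix_j.
\]
Deleting one vertex from each nonadjacent pair in $\{i:x_i=1\}$ leaves a clique. Hence $0\le R(x)\le K$, where $K=\omega(H)+|\bar E|$.

Let $s$ be the first coordinate, let $0$ label the added vertex, and set $x_i=\one\{s(Z_i)\le s(Z_0)\}$. With probability $R(x)/K$, output $\{y:s(y)\le s(Z_0)\}$. Otherwise output the empty set. This procedure is tame.

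Under any law in $\cD(H^+)$, the $P$-mass $U$ of the first set is uniform and independent of the observations in $H$. Given $U=t$, each $x_i$ has mean $t$, and nonadjacent pairs are independent. The coverage law therefore has density
\[
  f(t)=\frac{\omega(H)-Nt+|\bar E|t^2}{K}
\]
on $(0,1)$, with the remaining mass at $0$. So the procedure is exact.

Put $a=\alpha(H)$. The density of each $\beta_{a+1,k}$, $1\le k\le a+1$, is proportional to $t^{k-1}(1-t)^{a+1-k}$. Each such density $p$ satisfies $p'(0)+ap(0)\ge0$, and so does every nonnegative combination of them. However,
\[
  f'(0)+af(0)=\frac{\alpha(H)\omega(H)-N}{K}<0.
\]
The law is therefore not in $\cB_{a+1}=\cB_{\alpha(H^+)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spline}}\label{app:spline}

\begin{proof}
The observations are almost surely distinct, so $1\le\tau<\infty$. Fix $\lambda\ne0$ and put $a_J=e^{\lambda P(J)}-1$ for each interval $J$. We compute $\E e^{\lambda D}$.

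An unoccupied interval contributes the factor $1+ca_J$. Since $P$ is atomless, integrating over the position of the observation in an occupied interval gives
\[
  \int_Je^{\lambda P(J\cap[0,z])}\,P(dz)=\frac{a_J}{\lambda}.
\]
Let $J_t'$ and $J_t''$ be the two intervals created at time $t$, and define
\[
  R_t(x)=\prod_{J\in\mathcal J_t\setminus\{J_t',J_t''\}}(1+xa_J).
\]
The event $\{\tau=t\}$ occurs exactly when the observations occupy $b$ distinct intervals of $\mathcal J_t$, two of which are $J_t'$ and $J_t''$. Summing over the other $b-2$ intervals and the $b!$ assignments of observations gives
\begin{equation}\label{eq:tau}
  \E\bigl[e^{\lambda D}\one\{\tau=t\}\bigr]=\frac{b!}{\lambda^b}\,a_{J_t'}a_{J_t''}\,\frac{R_t^{(b-2)}(c)}{(b-2)!}.
\end{equation}

The sum over $t$ telescopes. Let $H_t(x)=\prod_{J\in\mathcal J_t}(1+xa_J)$. Since $1+a_{J'\cup J''}=(1+a_{J'})(1+a_{J''})$ for disjoint $J',J''$,
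\[
  H_{t-1}(x)-H_t(x)=x(1-x)\,a_{J_t'}a_{J_t''}R_t(x).
\]
The largest $P$-mass of an interval in $\mathcal J_t$ tends to zero. Hence $H_t(x)\to e^{\lambda x}$ locally uniformly on $\mathbb C$. With $f(x)=e^{\lambda x}$, it follows that
\[
  \sum_{t\ge1}a_{J_t'}a_{J_t''}R_t(x)=\frac{1-x+xe^\lambda-e^{\lambda x}}{x(1-x)}=f[0,1,x],
\]
uniformly on a complex neighborhood of $c$. We may therefore differentiate term by term $b-2$ times. By \eqref{eq:tau} and the Hermite--Genocchi formula,
\[
  \E e^{\lambda D}=\frac{b!}{\lambda^b}\,f[0,1,\underbrace{c,\dots,c}_{b-1}]=\E\exp\Bigl(\lambda\bigl(\Delta_1+c(1-\Delta_0-\Delta_1)\bigr)\Bigr).
\]
This identifies the law. For nodes $t_0,\dots,t_b$ with average $\bar t$, the variable $\sum_jt_j\Delta_j$ has mean $\bar t$ and variance $\sum_j(t_j-\bar t)^2/((b+1)(b+2))$. Here $\sum_j(t_j-\bar t)^2\le\sum_j(t_j-c)^2=c^2+(1-c)^2\le1$, which gives the stated moments.
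\end{proof}

\end{document}
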